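# Optimal Rates for the Generalized Proximal-Point Method with a Convex Safeguard and Nondecreasing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized proximal-point method of Kanzow and Steck takes proximal steps with parameters $\gamma_k$ from anchors in a prescribed bounded set $B$. On solvable convex problems its objective error is $\mathcal O(1/\gamma_k)$. For closed convex $B$, we study how far this rate can be improved by choosing the anchors well. If $B$ contains a solution and $(k\gamma_k)$ is nondecreasing, an explicit choice gives weak convergence of the whole sequence and an error $\mathcal O((\sum_{j\le k}\sqrt{\gamma_j})^{-2})$. The bound equals, with its constant, the dimension-free minimax error of deterministic proximal methods with unrestricted anchors. If $k\gamma_k\to0$, this equality fails for some $B$. When $B$ may miss the solution set and $(\gamma_k)$ is nondecreasing, we determine the minimax error up to absolute constants.

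## 1 Introduction

Throughout, $X$ is a real Hilbert space and $f:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We are interested in the problem

$$\min_{x\in X}\ f(x), \tag{1}$$

whose solution set and optimal value are written $S$ and $f_{\min}$. Kanzow and Steck [11] studied the iteration

$$x^{k+1}=\operatorname{prox}_{\gamma_kf}(u^k),\qquad u^k\in B, \tag{2}$$

where $\gamma_k>0$ and $B$ is a given bounded set. We call $u^k$ the *anchor* and $B$ the *safeguard*. The iteration is the dual form of the safeguarded augmented Lagrangian method [3], in which $\gamma_k$ is the penalty parameter and $u^k$ the multiplier estimate.

The main theorem of [11] (Theorem 2.3 there) states that, if $\gamma_k\to\infty$, then $f(x^k)\to f_{\min}$ and all weak limit points lie in $S$. For $x^*\in S$, it also gives

$$f(x^{k+1})-f_{\min}=\mathcal O\big(\|x^{k+1}-x^*\|/\gamma_k\big)=\mathcal O(1/\gamma_k). \tag{3}$$

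By [11, Example 3.3], this order is sharp when the anchors are arbitrary. A better order must therefore come from the choice of $u^k$ within $B$.

Without a safeguard, the best choice is known. The classical method $u^k=x^k$ has worst-case error $R^2/(4\sum_{j\le k}\gamma_j)$, where $R=\|x^1-x^*\|$; see [14]. Güler's second accelerated method [8], in its version for variable parameters [2], has error at most $R^2/(2A_k)$. Here $A_k$, defined in (5) below, is of order $(\sum_{j\le k}\sqrt{\gamma_j})^2$. Its exact optimality was shown by Jang, Das Gupta and Ryu [9], and a history-dependent refinement is due to Grimmer and Wang [7]. These methods extrapolate, and their anchors need not stay in $B$.

With a safeguard, De Marchi, Hoheisel and Mehlitz [6] refine the convergence statements of [11] in finite dimensions for the usual choice $u^k=P_B(x^k)$. They also propose enlarging $B$ during the iteration, an idea continued in [4]. For constant $\gamma_k=\gamma$ and $S\cap B\ne\emptyset$, one can apply Nesterov's two-projection scheme [13] to the Moreau envelope of $f$ on $B$. This keeps the anchors in $B$ and gives the order $1/(\gamma k^2)$, but its guarantee is asymptotically twice $R^2/(2A_k)$. The exactly optimal composite method of [9] treats one fixed smooth function and does not confine its gradient evaluations to $B$.

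We prove the following for a closed, bounded, convex safeguard $B$ and a starting point $x^1\in B$.

1. If $(k\gamma_k)$ is nondecreasing, an explicit choice of anchors in $B$ gives, for all $x^*\in S$ and $k\ge1$,
$$f(x^{k+1})-f_{\min}\le\frac{\big(\|x^1-x^*\|+3k\operatorname{dist}(x^*,B)\big)^2}{2A_k}. \tag{4}$$
For $x^*\in B$, this is exactly the optimal bound for unrestricted anchors, and the whole sequence converges weakly. The condition $\gamma_k\to\infty$ is not needed for this (Theorem 2.4).
2. The threshold $1/k$ is sharp. If $k\gamma_k\to0$ and $\dim X=\infty$, there is a safeguard for which, at every sufficiently late iteration, no deterministic choice of anchors guarantees the unrestricted bound (Theorem 3.2).
3. If $(\gamma_k)$ is nondecreasing and $\dim X=\infty$, we determine the minimax error, up to absolute constants, for every bound on $\operatorname{dist}(x^*,B)$ (Theorem 3.3).
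4. If $(\gamma_k)$ is nondecreasing and $x^*\in S\cap B$, the usual choice $u^k=P_B(x^k)$ has exactly the worst-case error of the classical method (Theorem 2.5).

To our knowledge these results are new, apart from the case of constant parameters in the last one, which follows from [15]. Our algorithm combines the two-projection structure of [1, 13] with Güler's weights. The main new ingredient is an energy that absorbs the normal components created by the projections without any reduction of these weights.

Section 2 presents the method and the upper bounds, and Section 3 the lower bounds. Section 4 treats the augmented Lagrangian method, and Section 5 records what remains open.

**Notation:** We write $\operatorname{prox}_{\gamma f}(u)$ for the minimizer of $f+\frac1{2\gamma}\|\cdot-u\|^2$, $P_B$ for the metric projection onto $B$, and $\partial f$ for the convex subdifferential. We also put $T_{j,k}:=\sum_{i=j}^k\sqrt{\gamma_i}$. Empty sums are zero.

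## 2 The Accelerated Generalized Proximal-Point Method

From now on, $B\subseteq X$ is nonempty, closed, bounded and convex. Given positive parameters $\gamma_k$, define

$$A_0:=0,\qquad a_k:=\gamma_k+\sqrt{\gamma_k^2+2\gamma_kA_{k-1}},\qquad A_k:=A_{k-1}+a_k. \tag{5}$$

These are the weights of the optimal unrestricted method; see [7, Section 3.1]. They satisfy

$$a_k^2=2\gamma_kA_k\qquad\text{and}\qquad a_k\ge2\gamma_k. \tag{6}$$

**Algorithm 2.1.** *(Generalized Proximal-Point Method with Accelerated Anchors)*

*(S.0) Choose $x^1\in B$. Put $z^1:=x^1$ and $k:=1$.*

*(S.1) Choose $\gamma_k>0$, compute $a_k$ and $A_k$ from (5), and put*
$$u^k:=\frac{A_{k-1}P_B(x^k)+a_kz^k}{A_k}.$$

*(S.2) Compute*
$$x^{k+1}:=\operatorname{prox}_{\gamma_kf}(u^k),\qquad z^{k+1}:=P_B\Big(z^k+\frac{a_k}{\gamma_k}(x^{k+1}-u^k)\Big).$$

*(S.3) Increase $k$ by one and return to (S.1).*

Each $u^k$ is a convex combination of two points of $B$. Thus the algorithm is an instance of (2), and the theorems of [11] apply to it. An iteration costs one proximal step and two projections, and it uses neither function values nor future parameters. We omit a stopping test so that the sequences are infinite.

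We first collect some properties of the weights.

**Lemma 2.2.**

*(a) $T_{1,k}^2\le2A_k\le4T_{1,k}^2$ for all $k\ge1$.*

*(b) If $(k\gamma_k)$ is nondecreasing, then so is $(a_k)$.*

*(c) If $k\gamma_k\to0$, then $a_k\to0$.*

*Proof.* By (6), the number $\sqrt{A_k}-\sqrt{A_{k-1}}=a_k/(\sqrt{A_k}+\sqrt{A_{k-1}})$ lies between $\sqrt{\gamma_k/2}$ and $\sqrt{2\gamma_k}$. Summation gives (a).

For (b), assume inductively that $a_1\le\dots\le a_k$, so that $A_k\le ka_k$. The function $\psi(a):=a^2/(2A_k+2a)$ is strictly increasing on $(0,\infty)$, and
$$\psi(a_k)=\frac{\gamma_kA_k}{A_k+a_k}\le\frac{k\gamma_k}{k+1}\le\gamma_{k+1}=\psi(a_{k+1}).$$
Hence $a_k\le a_{k+1}$.

In case (c) we have $T_{1,k}=\mathcal O(\sqrt k)$, so (6) and (a) give $a_k\le2\sqrt{\gamma_k}\,T_{1,k}\to0$. □

The analysis uses the quantities
$$p^k:=P_B(x^k),\qquad m^k:=A_{k-1}(x^k-p^k),\qquad s_k:=\langle m^k,p^k-z^k\rangle .$$
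The vector $m^k$ is normal to $B$ at $p^k$, that is,

$$\langle m^k,p^k-b\rangle\ge0\qquad\text{for all }b\in B. \tag{7}$$

In particular, $s_k\ge0$. Also, $m^1=0$ and $s_1=0$. We further set

$$\zeta^k:=\frac{A_kp^{k+1}-A_{k-1}p^k}{a_k},\qquad w^k:=\frac{m^{k+1}-m^k}{a_k},\qquad r^k:=2\zeta^k-z^k-z^{k+1}. \tag{8}$$

Since $g^k:=(u^k-x^{k+1})/\gamma_k\in\partial f(x^{k+1})$, the affine function
$$\ell_k(y):=f(x^{k+1})+\langle g^k,y-x^{k+1}\rangle$$
is a minorant of $f$. Finally, define $D_0(y):=\frac12\|x^1-y\|^2$ and
$$D_k(y):=\frac12\|z^{k+1}-y\|^2+\frac{2s_{k+1}}{a_k}+\frac{\|m^{k+1}\|^2}{a_k^2}\qquad(k\ge1).$$
All three terms are nonnegative. The last two vanish when $x^{k+1}\in B$, and their role is to pay for the projection in the next step. Terms multiplied by $A_0$ are read as zero.

**Lemma 2.3.** *Let $(a_k)$ be nondecreasing. Then, for all $y\in X$ and $k\ge1$,*

$$\begin{aligned}A_kf(x^{k+1})-A_{k-1}f(x^k)-a_k\ell_k(y)\le{}&D_{k-1}(y)-D_k(y)-\tfrac12\|r^k\|^2-\|w^k\|^2\\&+\Big\langle r^k+\frac{2m^{k+1}}{a_k},\,y-P_B(y)\Big\rangle .\end{aligned} \tag{9}$$

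*Proof.* We drop the index $k$, mark the index $k+1$ by a plus sign, and put $v:=y-P_B(y)$. By (8), $A_kx^+-A_{k-1}x=a(\zeta+w)$. The subgradient inequality therefore bounds the left-hand side of (9) by

$$\langle g,\,A_kx^+-A_{k-1}x-ay\rangle=\langle ag,z^+-y\rangle+\langle ag,\zeta-z^+\rangle+\langle ag,w\rangle . \tag{10}$$

From (6) and (S.1), we obtain

$$ag=\frac2a\big(A_{k-1}p+az-A_kp^+-m^+\big)=2(z-\zeta)-\frac{2m^+}a. \tag{11}$$

We treat the three terms in (10) in turn. Since $z^+=P_B(z-ag)$, we have $\langle z-ag-z^+,P_B(y)-z^+\rangle\le0$. Moreover, $z-ag-z^+=r+2m^+/a$ by (11). Hence
$$\langle ag,z^+-y\rangle\le\langle z-z^+,z^+-y\rangle+\langle r+2m^+/a,\,v\rangle .$$
Next, $2(z-\zeta)=(z-z^+)-r$ and $2(\zeta-z^+)=(z-z^+)+r$, so (11) gives
$$\langle ag,\zeta-z^+\rangle=\tfrac12\|z-z^+\|^2-\tfrac12\|r\|^2-\frac2a\langle m^+,\zeta-z^+\rangle .$$
Using (11) once more,
$$\langle ag,w\rangle=\frac2a\langle m^+-m,z-\zeta\rangle+\frac{\|m\|^2-\|m^+\|^2}{a^2}-\|w\|^2 .$$
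Adding these relations shows that (10) is at most

$$\begin{aligned}&\tfrac12\|z-y\|^2-\tfrac12\|z^+-y\|^2+\frac{\|m\|^2-\|m^+\|^2}{a^2}+\frac{2Q}a\\&\qquad-\tfrac12\|r\|^2-\|w\|^2+\langle r+2m^+/a,\,v\rangle,\end{aligned} \tag{12}$$

where $Q:=\langle m^+,z+z^+-2\zeta\rangle+\langle m,\zeta-z\rangle$.

To estimate $Q$, write $\zeta$ in the two forms
$$\zeta=p^++\frac{A_{k-1}}a(p^+-p)=p+\frac{A_k}a(p^+-p).$$
As $p,p^+,z\in B$, inequality (7) yields
$$\langle m^+,\zeta\rangle\ge\langle m^+,p^+\rangle\ge\langle m^+,z\rangle\qquad\text{and}\qquad\langle m,\zeta\rangle\le\langle m,p\rangle .$$
Consequently,
$$Q\le\langle m^+,z^+-p^+\rangle+\langle m,p-z\rangle=s_k-s_{k+1}.$$
Insert this into (12). The terms $2s_k/a_k$ and $\|m^k\|^2/a_k^2$ vanish for $k=1$. For $k\ge2$, they do not decrease when $a_k$ is replaced by $a_{k-1}\le a_k$. This proves (9). □

We can now state the main result. Its hypothesis holds, in particular, for every nondecreasing sequence $(\gamma_k)$.

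**Theorem 2.4.** *Let $(x^k)$ be generated by Algorithm 2.1. Assume that $(k\gamma_k)$ is nondecreasing or, more generally, that $(a_k)$ is nondecreasing. Let $x^*\in S$, $R:=\|x^1-x^*\|$ and $\delta:=\operatorname{dist}(x^*,B)$. Then, for all $k\ge1$,*

$$f(x^{k+1})-f_{\min}+\frac{\operatorname{dist}(x^{k+1},B)^2}{2\gamma_k}\le\frac{(R+3k\delta)^2}{2A_k}\le\left(\frac{R+3k\delta}{\sum_{j=1}^k\sqrt{\gamma_j}}\right)^2. \tag{13}$$

*If $S\cap B\neq\emptyset$, then $f(x^k)\to f_{\min}$ and $(x^k)$ converges weakly to a point of $S\cap B$.*

*Proof.* Put
$$V_k=V_k(x^*):=A_k\big(f(x^{k+1})-f_{\min}\big)+D_k(x^*),\qquad\mu_k:=\|m^{k+1}\|/a_k.$$
Then $2V_0=R^2$. For $k\ge1$, we have $2V_k\ge\delta^2+2\mu_k^2$ because $z^{k+1}\in B$. Apply (9) with $y=x^*$, and use $\ell_k(x^*)\le f_{\min}$ and $\delta\|r^k\|-\frac12\|r^k\|^2\le\frac12\delta^2$. With the Cauchy–Schwarz inequality in $\mathbb R^2$, this gives
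$$2V_k-2V_{k-1}\le\delta(\delta+4\mu_k)\le3\delta\sqrt{\delta^2+2\mu_k^2}\le3\delta\sqrt{2V_k}.$$
It follows that $\sqrt{2V_k}\le\sqrt{2V_{k-1}}+3\delta$, and hence $2V_k\le(R+3k\delta)^2$. By (6), $\mu_k^2=A_k\operatorname{dist}(x^{k+1},B)^2/(2\gamma_k)$. This proves the first inequality in (13), and the second follows from Lemma 2.2(a).

Now let $x^*\in S\cap B$. Since $A_k\ge ka_1\to\infty$, (13) gives $f(x^k)\to f_{\min}$. Moreover, (9) yields
$$V_k+\tfrac12\|r^k\|^2+\|w^k\|^2\le V_{k-1}.$$
Thus $V_k(x^*)$ converges for every $x^*\in S\cap B$, and $r^k\to0$, $w^k\to0$. Summing the definitions in (8) gives

$$x^{k+1}-p^{k+1}=\frac1{A_k}\sum_{j=1}^ka_jw^j,\qquad p^{k+1}=\frac1{A_k}\sum_{j=1}^ka_j\,\frac{z^j+z^{j+1}+r^j}2. \tag{14}$$

These weighted means preserve limits because $A_k\to\infty$. In particular, $x^k-p^k\to0$. So $(x^k)$ is bounded, and its weak limit points lie in $B$. They also lie in $S$, by weak lower semicontinuity of $f$.

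Let $x^*$ and $y^*$ be two weak limit points. The convergent sequence $V_k(x^*)-V_k(y^*)$ differs from $\langle z^{k+1},y^*-x^*\rangle$ by a constant. By (14), $\langle x^k,y^*-x^*\rangle$ therefore converges. Its limit equals both $\langle x^*,y^*-x^*\rangle$ and $\langle y^*,y^*-x^*\rangle$, so $x^*=y^*$. □

The last step, which subtracts the energies of two limit points, is taken from the proofs of point convergence for Nesterov's method in [5, 10].

To compare (13) with (3), take $\gamma_k=k^\alpha$ with $\alpha\ge-1$. Then
$$f(x^{k+1})-f_{\min}=\mathcal O\Big(\frac{R^2}{k^2\gamma_k}+\frac{\delta^2}{\gamma_k}\Big).$$
The order $1/\gamma_k$ remains only in the term that measures how far the safeguard misses the solution. If $\delta=0$, we gain a factor $k^2$, and the parameters may stay constant or tend to zero. For geometrically growing parameters, $A_k$ and $\gamma_k$ have the same order, and Theorem 3.2 will show that the worst-case order $1/\gamma_k$ cannot then be improved.

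We next determine the rate of the usual choice of anchors.

**Theorem 2.5.** *Let $(x^k)$ be generated by (2) with $u^k=P_B(x^k)$, let $(\gamma_k)$ be nondecreasing, and let $x^*\in S\cap B$. Then, with $\sigma_k:=\gamma_1+\dots+\gamma_k$,*
$$f(x^{k+1})-f_{\min}+\frac{\operatorname{dist}(x^{k+1},B)^2}{2\gamma_k}\le\frac{\|x^1-x^*\|^2}{4\sigma_k}\qquad(k\ge1).$$
*For each $k$, there is a one-dimensional problem on which the objective error equals the right-hand side.*

*Proof.* Let $\Phi_j:=f-f_{\min}+\operatorname{dist}(\cdot,B)^2/(2\gamma_j)$. Then $\Phi_j(x^*)=0$ and $\Phi_j\ge\Phi_{j+1}\ge0$. For $y\in\operatorname{dom}f$, the subgradient inequality, the projection inequality and the convexity of $\operatorname{dist}(\cdot,B)^2$ give, respectively,
$$\begin{aligned}2\gamma_j\big(f(x^{j+1})-f(y)\big)&\le\|u^j-y\|^2-\|x^{j+1}-y\|^2-\|x^{j+1}-u^j\|^2,\\\operatorname{dist}(x^{j+1},B)^2&\le\|x^{j+1}-u^j\|^2-\|u^j-u^{j+1}\|^2,\\-\operatorname{dist}(y,B)^2&\le\|x^j-y\|^2-\|u^j-y\|^2.\end{aligned}$$
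Their sum is

$$2\gamma_j\big(\Phi_j(x^{j+1})-\Phi_j(y)\big)\le\|x^j-y\|^2-\|x^{j+1}-y\|^2-\|u^j-u^{j+1}\|^2. \tag{15}$$

Write $\rho_j:=\|x^j-x^*\|$. Fix $k$ with $\Phi_k(x^{k+1})>0$, since otherwise there is nothing to prove, and set $\kappa:=\Phi_k(x^{k+1})/\rho_{k+1}$. Suppose that

$$\Phi_j(x^{j+1})\ge\kappa\rho_{j+1}>0 \tag{16}$$

for some $j\le k$; this holds for $j=k$. We have
$$\frac{u^j-u^{j+1}}{\gamma_j}=\frac{u^j-x^{j+1}}{\gamma_j}+\frac{x^{j+1}-u^{j+1}}{\gamma_j}\in\partial\Phi_j(x^{j+1}).$$
Together with $\Phi_j(x^*)=0$ and (16), this implies $\|u^j-u^{j+1}\|\ge\kappa\gamma_j$. Taking $y=x^*$ in (15), we obtain $\rho_j\ge\rho_{j+1}+\kappa\gamma_j$. If $j\ge2$, then taking $y=x^j$ yields
$$\Phi_{j-1}(x^j)\ge\Phi_j(x^j)\ge\kappa\rho_{j+1}+\frac{\|x^j-x^{j+1}\|^2+\kappa^2\gamma_j^2}{2\gamma_j}\ge\kappa\big(\rho_{j+1}+\|x^j-x^{j+1}\|\big)\ge\kappa\rho_j .$$
So (16) holds for $j-1$. By backward induction,
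$$\rho_1\ge\rho_{k+1}+\kappa\sigma_k\ge2\sqrt{\sigma_k\Phi_k(x^{k+1})},$$
which is the asserted bound.

For sharpness, use the extremal function of [14]: let $X=\mathbb R$, $B=[0,R]$, $x^1=R$ and $f(x)=R|x|/(2\sigma_k)$. Then $x^{k+1}=R/2$ and $f(x^{k+1})=R^2/(4\sigma_k)$. □

For constant parameters, this iteration is the proximal gradient method for the single function $\Phi_1$. Its tight bound, and the refined descent estimate that (15) gives for $y=x^j$, are due to Teboulle and Vaisbourd [15]. Propagating (16) is what allows the objective to change with $j$.

## 3 Lower Bounds and Counterexamples

In this section, $X$ is infinite-dimensional and $(\gamma_k)$ is fixed. An *anchor rule* selects each $u^k\in B$ in (2) as a deterministic function of the earlier answers $(x^j,f(x^j))$, $2\le j\le k$. For $N\ge1$, $R>0$ and $0\le\delta\le R$, define the minimax error
$$E_N(R,\delta):=\sup_{B,\ x^1\in B}\ \inf_{\text{rules}}\ \sup_f\ \big(f(x^{N+1})-f_{\min}\big).$$
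The last supremum runs over all $f$ as in (1) having a minimizer $x^*$ with $\|x^1-x^*\|\le R$ and $\operatorname{dist}(x^*,B)\le\delta$. The rule may depend on $B$, $x^1$, $N$, $R$, $\delta$ and all parameters.

Our lower bounds use a fixed unit vector $e_0$ and

$$x^1=0,\qquad B=\{u\in X:\ \langle e_0,u\rangle=0,\ \|u\|\le R\}. \tag{17}$$

They rest on the resisting-oracle technique of [12]; see [7, 9] for proximal oracles. The additional feature here is the slope in the direction $e_0$, along which the anchors cannot move.

**Lemma 3.1.** *Let $h_1,\dots,h_{N+1}$, $c_1,\dots,c_N$ and $\beta_1,\dots,\beta_N$ be real numbers, and put $\beta_0:=\beta_{N+1}:=0$. Assume that, whenever $0\le l<j<i\le N+1$,*

$$h_j-h_i\ge\gamma_j\big(c_j^2+\beta_j(\beta_j-\beta_i)\big)\qquad\text{and}\qquad h_j-h_i\ge\gamma_j\beta_l(\beta_j-\beta_i). \tag{18}$$

*Then, for every anchor rule for (17), there are orthonormal vectors $e_1,\dots,e_N\perp e_0$ such that the rule, applied to*
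$$f:=\max\{0,\varphi_1,\dots,\varphi_N\},\qquad\varphi_j(x):=h_j-\langle c_je_j+\beta_je_0,x\rangle,$$
*produces $f(x^{N+1})\ge h_{N+1}$. If all $\beta_j$ vanish, the same holds for rules with anchors anywhere in $X$.*

*Proof.* We construct the vectors while running the rule. Once $u^j$ has been selected, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and $u^1,\dots,u^j$. Put $f_j:=\max\{0,\varphi_1,\dots,\varphi_j\}$, and answer with $x^{j+1}:=\operatorname{prox}_{\gamma_jf_j}(u^j)$ and the value $f_j(x^{j+1})$. The optimality condition reads
$$x^{j+1}=u^j+\gamma_j\sum_{l=1}^j\theta_l(c_le_l+\beta_le_0),$$
where $\theta_0,\dots,\theta_j\ge0$ sum to one and $\theta_0$ belongs to the zero function. In particular, $x^{j+1}\perp e_i$ for $j<i\le N$.

Let $\varphi_{N+1}$ be the constant function $h_{N+1}$. For $j<i\le N+1$, we obtain
$$\varphi_j(x^{j+1})-\varphi_i(x^{j+1})=h_j-h_i-\gamma_j\Big(\theta_jc_j^2+(\beta_j-\beta_i)\sum_{l=0}^j\theta_l\beta_l\Big)\ge0,$$
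where the inequality is a convex combination of those in (18). Hence $f(x^{j+1})=f_j(x^{j+1})$. Since $f\ge f_j$, it follows that $x^{j+1}=\operatorname{prox}_{\gamma_jf}(u^j)$. Thus all answers are those of $f$, and the case $j=N$, $i=N+1$ gives $f(x^{N+1})\ge h_{N+1}$. If all $\beta_j$ vanish, the relation $u^j\perp e_0$ is not used. □

Part (a) of the next theorem is the known lower bound for unrestricted anchors [7, 9]. We include its proof because part (c) perturbs the construction.

**Theorem 3.2.** *Let $N\ge1$ and $R>0$.*

*(a) $E_N(R,0)\ge R^2/(2A_N)$. This bound persists if the anchors may be chosen anywhere in $X$.*

*(b) If $a_1\le\dots\le a_N$, then $E_N(R,0)=R^2/(2A_N)$. In particular, equality holds for all $N$ if $(k\gamma_k)$ is nondecreasing.*

*(c) If $\log(a_{j_0}/a_{j_1})>1$ for some $j_0<j_1\le N$, then $E_N(R,0)>R^2/(2A_N)$. In particular, this holds for all large $N$ if $k\gamma_k\to0$.*

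*Proof.* (a) For $h_1>0$, put
$$h_{j+1}:=(1-\gamma_j/a_j)h_j,\qquad c_j:=\sqrt{h_j/a_j},\qquad\beta_j:=0.$$
By (6), the $h_j$ are positive and strictly decreasing. Since $h_j-h_{j+1}=\gamma_jc_j^2$, condition (18) holds. The function from Lemma 3.1 attains its minimum $0$ at

$$x^*:=\sum_{j=1}^N\frac{h_j}{c_j}e_j. \tag{19}$$

By (6), $2A_jh_{j+1}=(2A_j-a_j)h_j=2A_{j-1}h_j+a_jh_j$. Therefore
$$\|x^*\|^2=\sum_{j=1}^Na_jh_j=2A_Nh_{N+1}.$$
Choose $h_1$ so that this number is $R^2$. Then $x^*\in B$, and the lemma gives (a).

(b) The proof of (13) for $k=N$ uses only $a_1\le\dots\le a_N$. Combine it with (a) and Lemma 2.2(b).

(c) Keep the $h_j$ from (a). For small $\tau>0$, let $\beta_j:=\tau/a_j$ for $j_0\le j\le j_1$ and $\beta_j:=0$ otherwise, and define $c_j>0$ by
$$c_j^2:=h_j/a_j-\beta_j(\beta_j-\beta_{j+1}).$$
For $i=j+1$, the first inequality in (18) holds with equality. All other inequalities in (18) are strict at $\tau=0$, so they remain true for small $\tau$. The point (19) is still a minimizer with value $0$, and it is orthogonal to $e_0$. Its norm satisfies
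$$\begin{aligned}\|x^*\|^2=\sum_{j=1}^N\frac{h_j^2}{c_j^2}&=R^2+\sum_{j=1}^Na_j^2\beta_j(\beta_j-\beta_{j+1})+\mathcal O(\tau^4)\\&=R^2+\tau^2\Big(1+\sum_{j=j_0}^{j_1-1}\Big(1-\frac{a_j}{a_{j+1}}\Big)\Big)+\mathcal O(\tau^4).\end{aligned}$$
As $1-t\le-\log t$, the coefficient of $\tau^2$ is at most $1-\log(a_{j_0}/a_{j_1})<0$. Fix $\tau$ so small that $\omega:=R/\|x^*\|>1$. This number does not depend on the rule.

Replace $(h_j,c_j,\beta_j)$ by $(\omega^2h_j,\omega c_j,\omega\beta_j)$. This preserves (18), and the new minimizer (19) has norm $R$ and lies in $B$. Lemma 3.1 gives $E_N(R,0)\ge\omega^2R^2/(2A_N)$. The final assertion follows from Lemma 2.2(c). □

With unrestricted anchors, $R^2/(2A_N)$ can be guaranteed for all positive parameters [7, (12)]. Thus, for $\gamma_k=k^\alpha$, a safeguard containing the solution leaves the minimax error unchanged for every $N$ if and only if $\alpha\ge-1$.

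We turn to safeguards that may miss the solution.

**Theorem 3.3.** *Let $(\gamma_k)$ be nondecreasing, $N\ge1$, $R>0$ and $0\le\delta\le R$. Then*
$$\frac{M^2}{16}\le E_N(R,\delta)\le16M^2,\qquad\text{where}\quad M:=\min_{1\le j\le N}\max\Big\{\frac R{T_{j,N}},\frac\delta{\sqrt{\gamma_j}}\Big\}.$$

*Proof.* Let $j$ attain the minimum. Use the anchor $x^1$ in the first $j-1$ steps and discard the answers. Then run Algorithm 2.1 from $x^1$ with the $n:=N-j+1$ parameters $\gamma_j,\dots,\gamma_N$. Since $T_{j,N}\ge n\sqrt{\gamma_j}$, Theorem 2.4 bounds the final error by
$$\Big(\frac{R+3n\delta}{T_{j,N}}\Big)^2\le\Big(\frac R{T_{j,N}}+\frac{3\delta}{\sqrt{\gamma_j}}\Big)^2\le16M^2.$$

For the lower bound, put $\varepsilon:=M^2/16$ and $h_{N+1}:=\varepsilon$. Let $J$ be the largest index in $\{1,\dots,N\}$ with $\delta/\sqrt{\gamma_J}\ge M$, and let $J:=0$ if there is none. Put $T:=T_{J+1,N}$. Then $MT\le R$. This is trivial for $J=N$ and follows from the definition of $M$, with $j=J+1$, otherwise.

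For $1\le j\le J$, set
$$h_j:=4\varepsilon,\qquad c_j:=0,\qquad\beta_j:=4\sqrt2\,\varepsilon/\delta .$$
For $J<j\le N$, set
$$h_j:=\frac{2\varepsilon}{2-T_{j,N}/T},\qquad c_j:=\sqrt{\frac{h_j-h_{j+1}}{\gamma_j}},\qquad\beta_j:=0.$$
The numbers $h_{J+1},\dots,h_{N+1}$ are strictly decreasing and lie in $[\varepsilon,2\varepsilon]$. We check (18) in three cases.

- If $j<i\le J$, both sides of each inequality are zero.
- If $j\le J<i$, the left-hand sides are at least $2\varepsilon$. The right-hand sides are at most $32\varepsilon^2\gamma_J/\delta^2\le32\varepsilon^2/M^2=2\varepsilon$.
- If $J<j<i$, then $\beta_j=\beta_i=0$ and $h_j-h_i\ge h_j-h_{j+1}=\gamma_jc_j^2$.

The function from Lemma 3.1 attains its minimum $0$ at
$$x^*:=\frac\delta{\sqrt2}e_0+\sum_{j=J+1}^N\frac{h_j}{c_j}e_j.$$
For $J<j\le N$, we have $1/h_{j+1}-1/h_j=\sqrt{\gamma_j}/(2\varepsilon T)$. Hence
$$\sum_{j=J+1}^N\frac{h_j^2}{c_j^2}=2\varepsilon T\sum_{j=J+1}^N\sqrt{\gamma_j}\,\frac{h_j}{h_{j+1}}\le4\varepsilon T^2\le\frac{R^2}4.$$
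It follows that $\|x^*\|\le R$ and $\operatorname{dist}(x^*,B)\le\delta$. The lemma gives $E_N(R,\delta)\ge\varepsilon$. □

The delayed start used for the upper bound depends on $N$ and $\delta/R$. It is unnecessary for $\gamma_k=k^\alpha$ with $\alpha\ge0$. Indeed, $M\ge\max\{R/T_{1,N},\delta/\sqrt{\gamma_N}\}$, so Algorithm 2.1 itself is then optimal up to a factor depending only on $\alpha$.

## 4 The Safeguarded Augmented Lagrangian Method

We apply Algorithm 2.1 to the dual of

$$\min\ F(\xi)\quad\text{s.t.}\quad G(\xi)\in K,\ \ \xi\in C, \tag{20}$$

in the setting of [11, Section 4]. Thus $C$ is a nonempty closed convex subset of a Banach space, $F$ is proper and convex, and $K$ is a nonempty closed convex cone in a Hilbert space $Y$. The map $G$ is of class $\mathcal C^1$ and concave for the order induced by $K$. In particular, $L(\xi,\lambda):=F(\xi)+\langle\lambda,G(\xi)\rangle$ is convex in $\xi$ for each $\lambda$ in the polar cone $K^\circ$.

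Let $q(\lambda):=\inf_{\xi\in C}L(\xi,\lambda)$. We assume that the optimal value $F_{\min}$ of (20) is finite and that $q(\lambda^*)=F_{\min}$ for some $\lambda^*\in K^\circ$. Define $f:=-q$ on $K^\circ$ and $f:=+\infty$ elsewhere.

Given an anchor $u^k\in B\subseteq Y$, the augmented Lagrangian step is

$$\begin{aligned}\xi^{k+1}&\in\operatorname*{argmin}_{\xi\in C}\Big\{F(\xi)+\frac1{2\gamma_k}\big\|P_{K^\circ}\big(u^k+\gamma_kG(\xi)\big)\big\|^2\Big\},\\\lambda^{k+1}&:=P_{K^\circ}\big(u^k+\gamma_kG(\xi^{k+1})\big).\end{aligned} \tag{21}$$

We assume that these minimizers exist. By [11, Theorem 4.1],
$$\lambda^{k+1}=\operatorname{prox}_{\gamma_kf}(u^k)\qquad\text{and}\qquad q(\lambda^{k+1})=L(\xi^{k+1},\lambda^{k+1}).$$
Hence Theorems 2.4 and 2.5 apply with $x^k=\lambda^k$. Because Lemma 2.3 is stated for the minorants $\ell_k$, it also gives primal estimates by the usual averaging argument, cf. [13].

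**Theorem 4.1.** *Under the assumptions above, let the anchors in (21) be chosen by Algorithm 2.1 with $\lambda^1=0$, and let $(k\gamma_k)$ be nondecreasing. Suppose that $B$ contains the closed ball about $0$ of radius $\varrho>0$, where $\varrho\ge2\|\lambda^*\|$. Then $(\lambda^k)$ converges weakly to a dual solution and, with $\bar\xi^k:=A_k^{-1}\sum_{j=1}^ka_j\xi^{j+1}\in C$,*
$$F_{\min}-q(\lambda^{k+1})\le\frac{\|\lambda^*\|^2}{2A_k},\qquad\operatorname{dist}(G(\bar\xi^k),K)\le\frac\varrho{A_k},\qquad|F(\bar\xi^k)-F_{\min}|\le\frac{\varrho^2}{2A_k}.$$

*Proof.* The dual statements follow from Theorem 2.4. For $\lambda\in K^\circ$, the projection in (21) gives $\langle g^j+G(\xi^{j+1}),\lambda-\lambda^{j+1}\rangle\le0$, where $g^j=(u^j-\lambda^{j+1})/\gamma_j$. Therefore
$$\ell_j(\lambda)=-L(\xi^{j+1},\lambda^{j+1})+\langle g^j,\lambda-\lambda^{j+1}\rangle\le-L(\xi^{j+1},\lambda).$$
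Suppose also that $\|\lambda\|\le\varrho$, so that $\lambda\in B$. Sum (9) with $y=\lambda$. Convexity of $L(\cdot,\lambda)$ and weak duality yield
$$L(\bar\xi^k,\lambda)\le q(\lambda^{k+1})+\frac{\|\lambda\|^2}{2A_k}\le F_{\min}+\frac{\varrho^2}{2A_k}.$$
Let $d_k:=\operatorname{dist}(G(\bar\xi^k),K)=\|P_{K^\circ}(G(\bar\xi^k))\|$. Maximizing over these $\lambda$ gives
$$F(\bar\xi^k)-F_{\min}+\varrho d_k\le\frac{\varrho^2}{2A_k}.$$
On the other hand, $F_{\min}\le L(\bar\xi^k,\lambda^*)\le F(\bar\xi^k)+\varrho d_k/2$. The two inequalities imply first $d_k\le\varrho/A_k$ and then the estimate for $F(\bar\xi^k)$. □

## 5 Final Remarks

For a closed convex safeguard containing a solution, and for nondecreasing $(k\gamma_k)$, a suitable choice of anchors replaces the rate $\mathcal O(1/\gamma_k)$ of [11] by the exact minimax bound $R^2/(2A_k)$ and makes the whole sequence converge weakly.

Two questions remain open. The conditions in parts (b) and (c) of Theorem 3.2 settle all power laws, but they leave a gap when the weights $a_k$ decrease only mildly. For $\delta>0$, Theorem 3.3 gives the order of the minimax error, but not its exact value.
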